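# Necessary and Sufficient Conditions for Weak Convergence of Self-Normalized Partial Sum Processes of Strongly Mixing Sequences in the Skorokhod $M_1$ Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the self-normalized partial sum process of a strongly mixing stationary sequence, with arbitrary centering constants, converges in the Skorokhod $M_1$ topology to a limit that is not identically zero. No mixing rate, moment condition, regular variation or anticlustering condition is assumed. The possible limits are exactly the ratios $L_1(\cdot)/\sqrt{L_2(1)}$, where $(L_1,L_2)$ is a Lévy process that is jointly stable with indices $(\alpha,\alpha/2)$, $0<\alpha\le2$, and the processes with a single jump at an independent uniform time. In the first case, self-normalized convergence is equivalent to joint convergence of the sums and the sums of squares under a deterministic, regularly varying normalization.

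## 1 Introduction

Self-normalization removes the unknown norming constants from a limit theorem. For dependent heavy-tailed data, the functional theory rests on the $M_1$ invariance principle of Basrak, Krizmanić and Segers (2012); see also Basrak, Planinić and Soulier (2018). Katsouris (2024) and Krizmanić (2024) give self-normalized versions. They assume joint regular variation with index $\alpha\in(0,2)$, a mixing condition, anticlustering and extremal clusters of one sign. For $\alpha\ge1$ they also assume negligibility of small values. Matsui, Mikosch and Wintenberger (2023, 2026) treat one-dimensional limits and their moments, again under joint regular variation. All of these conditions are sufficient ones.

Converse results are classical for i.i.d. variables. Following a conjecture of Logan, Mallows, Rice and Shepp (1973), Giné, Götze and Mason (1997) and Chistyakov and Götze (2004) showed that a limit law not concentrated on $\{-1,1\}$ forces attraction to a normal or stable law. Functional versions are due to Csörgő, Szyszkowicz and Wang (2003) and Csörgő and Hu (2012). Li, Liu, Shao, Shi and Xu (2026) show, for independent arrays, that a standard normal limit forces the existence of a deterministic normalization. Under dependence, necessary and sufficient conditions are known when the normalization is deterministic from the outset (Denker and Jakubowski, 1989; Jakubowski, 1993; Tyran-Kamińska, 2010; Krizmanić, 2014). Here we give such conditions for the self-normalized process.

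### 1.1 Preliminary Theory

Let $(X_k)_{k\in\mathbb Z}$ be strictly stationary with $\mathbb P(X_0\neq0)>0$. Put $S_n=\sum_{k=1}^nX_k$ and $V_n^2=\sum_{k=1}^nX_k^2$. For real $c_n$ and positive $a_n$, define on $[0,1]$
$$
Z_n(t)=\frac{S_{\lfloor nt\rfloor}-\lfloor nt\rfloor c_n}{V_n},\qquad
L_n(t)=(L_{1n}(t),L_{2n}(t))=\Big(\frac{S_{\lfloor nt\rfloor}-\lfloor nt\rfloor c_n}{a_n},\frac{V^2_{\lfloor nt\rfloor}}{a_n^2}\Big).
$$
The theorems of Katsouris and Krizmanić first establish $L_n\xrightarrow{d}L$ and then deduce $Z_n\xrightarrow{d}L_1/\sqrt{L_2(1)}$. For $\alpha\ge1$ we use Krizmanić's formulation, in which the sum is centered and $V_n$ is not.

We work under a block independence condition that follows from strong mixing, and also from those joint limit theorems. Under it we prove the following.

- If $Z_n$ has a nonzero limit, even in the sense of finite-dimensional distributions, then either the limit has a single jump, or $L_n$ has a jointly stable limit for suitable $a_n$ (Theorem 1).
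- For $\alpha<2$, the second alternative is equivalent, up to the choice of centering, to regular variation of the pair $(S_n,V_n^2)$ (Theorem 2).
- Under strong mixing, one oscillation condition decides whether the convergence holds in $M_1$ (Theorem 3).

Every limit on our list is attained by a $\beta$-mixing sequence (Theorem 4).

The difficulty is that $V_n$ may have no deterministic order of magnitude, and that cancellation may hide part of $V_n$ from the sums. We split the law of $\log V_n$ into countably many scales, as in the concentration-compactness method of Lions (1984). Each scale carries a killed Lévy process. Comparing the sample sizes $n$ and $nT$, for all $T>0$, leaves either one scale of full mass or none. In the first case the denominator can be recovered from the limiting path.

Section 2 introduces the conditions, Section 3 states the theorems, Section 4 gives applications, and Section 5 concludes. The main proofs are in the appendices.

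## 2 Stationary sequences

### 2.1 Dependence conditions

For an interval of integers $I$, put $S_I=\sum_{k\in I}X_k$, $V_I^2=\sum_{k\in I}X_k^2$, and
$$W_I(s)=\Big(\log V_I,\ \arctan\frac{S_I-s}{V_I}\Big),\qquad s\in\mathbb R .$$
Expressions involving $1/V_I$ or $\log V_I$ are set to zero on $\{V_I=0\}$. This event will always have vanishing probability.

**Condition 1.** $V_n\to\infty$ in probability. Moreover, for all $0=t_0<t_1<\dots<t_m$, the blocks $I_j=(\lfloor nt_{j-1}\rfloor,\lfloor nt_j\rfloor]$ satisfy
$$\sup\Big|\mathbb E\prod_{j=1}^mf_j(W_{I_j}(s_j))-\prod_{j=1}^m\mathbb Ef_j(W_{I_j}(s_j))\Big|\to0 .$$
The supremum is over real $s_j$ and $1$-Lipschitz functions $f_j:\mathbb R^2\to[-1,1]$.

**Lemma 1.** Condition 1 holds in each of the following cases.

(a) $(X_k)$ is strongly mixing.

(b) For some $a_n\to\infty$ and $c_n$, the finite-dimensional distributions of $L_n$ converge to those of a Lévy process $L$ with $L_2(1)>0$ a.s.

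### 2.2 Stable pairs and regular variation

Write $\theta_r(x,y)=(rx,r^2y)$ for $r>0$.

**Definition 1.** Let $\alpha\in(0,2]$. An *$\alpha$-stable pair* is a Lévy process $L=(L_1,L_2)$ such that $L_2$ is a nonzero subordinator and, for some real constants $e_t$,
$$L(t)\overset d=\theta_{t^{1/\alpha}}L(1)+(e_t,0),\qquad t>0 .$$

The $2$-stable pairs are $(\sigma B(t)+\mu t,\rho t)$, where $B$ is a standard Brownian motion and $\rho>0$. For $\alpha<2$, a stable pair has no Gaussian part and no drift in $L_2$. Its Lévy measure charges $\{y>0\}$ and satisfies $\nu(\theta_rA)=r^{-\alpha}\nu(A)$, and every such Lévy measure is allowed. If $\alpha\ne1$, the drift of $L_1$ can be chosen so that $e_t\equiv0$.

**Condition 2.** For some $\alpha\in(0,2)$, the sequence $(a_n)$ is regularly varying with index $1/\alpha$. There is a measure $\nu$ on $(\mathbb R\times[0,\infty))\setminus\{0\}$, finite outside every neighbourhood of $0$ and charging $\{y>0\}$, such that
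$$\lim_{r\to\infty}\limsup_{n\to\infty}\big|r^\alpha\,\mathbb Ef(\theta_{1/r}L_n(1))-\nu(f)\big|=0$$
for every bounded Lipschitz $f$ that vanishes near $0$.

### 2.3 The weak and strong $M_1$ topologies

We use the $M_1$ topology on $D([0,1],\mathbb R)$. On $D([0,1],\mathbb R^2)$ we use the product topology, called the weak $M_1$ topology (Whitt, 2002, Chapter 12). Convergence in law in $M_1$ implies convergence of the finite-dimensional distributions on a dense set containing $1$.

Let $[a,b]$ denote the segment between $a$ and $b$, in either order, and put
$$w(x,\delta)=\sup_{t_1<t_2<t_3\le t_1+\delta}\operatorname{dist}\big(x(t_2),[x(t_1),x(t_3)]\big).$$
We use the following criterion (Skorokhod, 1956; Whitt, 2002, Section 12.12). Suppose that the finite-dimensional distributions of $x_n$ converge to those of a càdlàg process $x$ without fixed discontinuities. Then $x_n\xrightarrow dx$ in $M_1$ if and only if
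$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(w(x_n,\delta)>\varepsilon)=0\quad\text{for all }\varepsilon>0.\tag{2.1}$$
The usual endpoint conditions follow from (2.1). Indeed, the oscillation of $x_n$ on $[0,\delta]$ is at most $|x_n(\delta)-x_n(0)|+2w(x_n,\delta)$, and likewise at $1$.

Define
$$\omega_n(k)=\max_{0\le i\le j\le l\le k}\operatorname{dist}\big(S_j-jc_n,\,[S_i-ic_n,\,S_l-lc_n]\big).$$

**Condition 3.** For all $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\delta^{-1}\mathbb P\big(\omega_n(\lfloor n\delta\rfloor)>\varepsilon a_n\big)=0 .$$

This condition is unaffected if $c_n$ is changed by $O(a_n/n)$. It holds trivially if $X_0\ge0$ and $c_n=0$.

## 3 Joint Functional Convergence of Partial Sum Processes

### 3.1 Existence of a deterministic normalization

A random variable or process is called *nonzero* if it does not vanish identically with probability one. Consider two mutually exclusive properties of the sample at the single time $n$.

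**(S)** There are $a_n>0$ such that $L_n(1)\xrightarrow d(\xi,\zeta)$, where $\xi$ is nonzero and $\zeta>0$ a.s.

**(O)** $\sup_{b>0}\mathbb P(b\le V_n\le2b)\to0$, and $Z_n(1)\xrightarrow d\xi$, where $\xi$ is nonzero.

**Theorem 1.** Assume Condition 1, and let $(c_n)$ be arbitrary. The following are equivalent.

(i) The finite-dimensional distributions of $Z_n$ converge, on a dense subset of $[0,1]$ containing $1$, to those of a nonzero càdlàg process $Z$.

(ii) Either (S) or (O) holds.

The convergence in (i) then holds at all times.

Under (S), there are $\alpha\in(0,2]$ and an $\alpha$-stable pair $L$ such that $(a_n)$ is regularly varying with index $1/\alpha$, the finite-dimensional distributions of $L_n$ converge to those of $L$, and
$$Z\overset d=L_1(\cdot)/\sqrt{L_2(1)}.\tag{3.1}$$
The law of $Z$ determines $\alpha$, and determines the law of $L$ up to a dilation $\theta_r$.

Under (O),
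$$Z\overset d=\xi\,\mathbf 1_{[U,1]}(\cdot),\tag{3.2}$$
where $U$ is uniform on $[0,1]$ and independent of $\xi$.

**Remark 1.** Case (O) plays the role of $\alpha=0$. It is the dependent counterpart of Darling's (1952) theorem on slowly varying tails.

### 3.2 A criterion for $\alpha\in(0,2)$

The next result adapts the large deviation criterion of Jakubowski (1993) to the pair $(S_n,V_n^2)$.

**Theorem 2.** Assume Condition 1, and let $\alpha\in(0,2)$. If (S) holds with index $\alpha$, then Condition 2 holds and $\nu$ is the Lévy measure of $L$.

Conversely, Condition 2 implies (S) with index $\alpha$ after $c_n$ is changed by $O(a_n/n)$. No change is needed if $c_n\equiv0$, $\alpha\neq1$ and $\nu$ charges $\{x\ne0\}$.

### 3.3 Weak convergence of self-normalized partial sum processes

**Theorem 3.** Assume Condition 1, and let $(c_n)$ be arbitrary. Then $Z_n$ converges in law in $M_1$ to a nonzero limit if and only if one of the following holds.

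(a) For some $a_n>0$, $L_n$ converges in law in the weak $M_1$ topology to a stable pair $L$ with $L_1$ nonzero.

(b) (O) holds and $\omega_n(n)/V_n\to0$ in probability.

The limit is (3.1) in case (a) and (3.2) in case (b). Property (S) and Condition 3, with the same $a_n$, together imply (a). If $(X_k)$ is strongly mixing, they are also necessary for (a).

**Theorem 4.** Let $Z$ be given by (3.1) for any stable pair with $\alpha\in(0,2]$, or by (3.2) for any real random variable $\xi$. There are a $\beta$-mixing stationary sequence and constants $c_n$ such that $Z_n\xrightarrow dZ$ in $M_1$.

**Remark 2.** Whenever the joint limit theorem of Katsouris (2024) or Krizmanić (2024) applies, it gives (a), and Lemma 1(b) gives Condition 1. Their self-normalized theorems are thus instances of the sufficiency of (a).

Their sign condition forces $\Delta L_2\le(\Delta L_1)^2$ at every jump, an inequality preserved by $\theta_r$. By Theorems 1 and 4, the full class of $M_1$ limits is strictly larger for each $\alpha\in(0,2)$. For instance, $L_1$ and $L_2$ may be independent.

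## 4 Main Applications

The first corollary extends the necessity part of the self-normalized Donsker theorem to dependent sequences.

**Corollary 1.** Assume Condition 1, and let $\sigma>0$. Then $Z_n\xrightarrow d\sigma B$ in $M_1$ if and only if there are $a_n$ such that $V_n/a_n\to1$ in probability and $L_{1n}\xrightarrow d\sigma B$ in $M_1$.

*Proof.* Sufficiency is Slutsky's lemma. Conversely, the limit is continuous and not linear. Hence Theorem 3(a) holds with $L_1$ continuous and not deterministic. So $\alpha=2$ and $L_2(1)$ is a constant, which we absorb into $a_n$. ∎

Under $\phi$-mixing, self-normalized convergence forces a power tail.

**Corollary 2.** Let $(X_k)$ be $\phi$-mixing, and suppose that Theorem 1(i) holds with a limit of index $\alpha\in(0,2)$. Then, for large $x$, $G(x)=\mathbb P(|X_0|>x)$ lies between two positive multiples of a regularly varying function of index $-\alpha$.

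*Proof.* Choose $q$ with $\phi(q)\le1/4$ and $K$ with $\mathbb P(V_n\le Ka_n)\ge1/2$ for all $n$. The events
$$\Big\{|X_{jq}|>Ka_n,\ \max_{j<i\le n/q}|X_{iq}|\le Ka_n\Big\},\qquad 1\le j\le n/q,$$
are disjoint, and each has probability at least $G(Ka_n)/4$. Hence $nG(Ka_n)$ is bounded.

It follows that $G\le C/A$ eventually, where $A$ is regularly varying with index $\alpha$ and $A(a_n)\sim n$. By Karamata's theorem, $n\mathbb E(X_0^2\wedge a_n^2)/a_n^2$ is bounded.

Suppose that $nG(a_n)\to0$ along a subsequence. Then $V_n^2=\sum_{k\le n}X_k^2\wedge a_n^2$ with probability tending to one, and Fatou's lemma gives $\mathbb EL_2(1)<\infty$. This is false for $\alpha<2$. Hence $G\ge c/A$ eventually. ∎

**Example 1 (the marginal law need not be regularly varying).** Let $P_i$ be i.i.d. Pareto with index $\alpha<1$, and put $x_j=100^j$. Let $(u_0,u_1,u_2)(p)$ equal $(\frac23,\frac16,\frac16)$ for $p\in\bigcup_j[x_j,2x_j]$, and $(\frac12,\frac12,0)$ otherwise. The sequence
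$$X_k=\sum_{l=0}^2u_l(P_{k-l})P_{k-l}$$
is positive and $2$-dependent.

Both weight vectors have sum $1$ and sum of squares $\frac12$. Products of two distinct $P_i$ have all moments of order less than $\alpha$. Therefore
$$S_n=\sum_{i\le n}P_i+O_P(1),\qquad V_n^2=\tfrac12\sum_{i\le n}P_i^2+o_P(n^{2/\alpha}).$$
So (S) and Condition 3 hold with $c_n=0$, and $Z_n$ converges in $M_1$.

No single term of $X_0$ can lie in $(x_j/2,2x_j/3)$. Thus $X_0\in(0.55x_j,0.65x_j]$ requires two terms to exceed $x_j/40$, which has probability $O(x_j^{-2\alpha})$. Since $\mathbb P(X_0>x)\asymp x^{-\alpha}$, the tail is not regularly varying. The bounds in Corollary 2 therefore cannot be replaced by an asymptotic equivalence.

**Example 2 (convergence at time one is not enough).** Let $k_i$ be i.i.d. with $\mathbb P(k_i=j)=2^{-j}$, $j\ge1$. Form words of $k_i$ entries $\pm2^{k_i}/\sqrt{k_i}$, with independent fair signs, and concatenate them into a $\beta$-mixing sequence as in Appendix B.6.

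Then $\max_{k\le n}|X_k|/V_n\to0$ in probability. Conditioning on the absolute values gives $S_n/V_n\xrightarrow dN(0,1)$.

Along $n=2^{j+1}$, however, $V_n^2/4^j$ converges to a positive infinitely divisible law with Lévy measure $\sum_{l\in\mathbb Z}2^{-l}\delta_{4^l}$, which is not stable. By Theorem 1, neither (S) nor (O) holds, and $S_{\lfloor n\cdot\rfloor}/V_n$ does not converge.

## 5 Conclusion

For strongly mixing sequences, a nonzero functional limit of the self-normalized process either has a single jump or comes from a joint stable limit theorem with deterministic norming. For $\alpha\in(0,2)$, Conditions 2 and 3 are necessary for $M_1$ convergence and, up to the choice of centering, sufficient. Example 2 shows that Theorem 1(i) cannot be reduced to the time $t=1$. We do not know whether some finite set of times suffices.

## A Proofs of Results in Section 2

### A.1 Proof of Lemma 1

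(a) Ergodicity gives $V_n\to\infty$. Delete the last $q$ indices of each block. The point $(V_I,S_I-s)$ moves by $O_P(1)$, with a bound independent of $s$, while its first coordinate tends to infinity. So $W_I(s)$ changes by $o_P(1)$, uniformly in $s$. For the shortened blocks, the difference in Condition 1 is at most $4(m-1)$ times the $q$th strong mixing coefficient. Let $q\to\infty$.

(b) Clearly $V_n\to\infty$ in probability. Replacing $n$ by $\lceil t_m\rceil n$, we may assume $t_m\le1$. Given constants $s_{nj}$, pass to a subsequence on which each $(s_{nj}-|I_j|c_n)/a_n$ converges in $[-\infty,\infty]$. The vectors $W_{I_j}(s_{nj})-(\log a_n,0)$ then converge jointly to independent limits. Weak convergence is uniform over bounded Lipschitz classes, and the claim follows. ∎

### A.2 Two consequences of Condition 1

For blocks as in Condition 1, write $Y_j=\log V_{I_j}$.

**Lemma 2.** Assume Condition 1.

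(a) For $s,t>0$ and an integer $m>t/s$, uniformly in $x>0$,
$$\mathbb P(V_{\lfloor ns\rfloor}\le x)^m\le\mathbb P(V_{\lfloor nt\rfloor}\le e\sqrt m\,x)+o(1).$$
In particular, if $x_n$ is deterministic and $x_n/V_{\lfloor nt\rfloor}$ is tight for one $t>0$, then it is tight for all $t>0$.

(b) Let $h$ be nondecreasing and Lipschitz, with $h(-\infty)=0$ and $h(\infty)=1$. Put $H_k(y)=\mathbb Eh(y-Y_k)$. Fix $j$ and a nonempty set $\mathcal K$ of other indices. Then, uniformly in $s$ and in $1$-Lipschitz $f:\mathbb R^2\to[0,1]$,
$$\mathbb E\Big[f(W_{I_j}(s))\prod_{k\in\mathcal K}h(Y_j-Y_k)\Big]=\mathbb E\Big[f(W_{I_j}(s))\prod_{k\in\mathcal K}H_k(Y_j)\Big]+o(1).$$

*Proof.* (a) Take $t_j=jt/m$, so that $|I_j|\le\lfloor ns\rfloor$ eventually. Apply Condition 1 to the function of $Y_j$ that equals $1$ below $\log x$, equals $0$ above $\log x+1$, and is linear in between.

(b) The function $H=\prod_{k\in\mathcal K}H_k$ is nondecreasing from $0$ to $1$ and is Lipschitz uniformly in $n$. Fix an integer $M$. The functions $\chi_l(u)=(1-|Mu-l|)^+$, $0\le l\le M$, sum to one on $[0,1]$.

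The set $\{\chi_l\circ H>0\}$ is an interval with possibly infinite endpoints $y_l^\pm$, and $H(y_l^+)-H(y_l^-)\le2/M$. For $y$ in this interval,
$$\prod_kh(y_l^--Y_k)\le\prod_kh(y-Y_k)\le\prod_kh(y_l^+-Y_k).$$
Insert the factor $\chi_l(H(Y_j))$ in both sides of the claim. By Condition 1, applied to these two bounds, the sides then differ by at most $(2/M)\mathbb E\chi_l(H(Y_j))+o(1)$. Sum over $l$ and let $M\to\infty$. ∎

## B Proofs of Results in Section 3

In B.1 and B.2 we assume Condition 1 and tightness of $(Z_n(1))$. The zero process counts as compound Poisson.

### B.1 Centering constants and limits on one scale

**Lemma 3.** Put $M_n=\max_{1\le k\le n}k|c_k-c_n|$. Then $M_n/V_n$ is tight. If $I$ is a block of length $k=k_n$ with $k/n\to t>0$, then
$$R_I=\frac{S_I-kc_n}{V_I}\qquad\text{and}\qquad\frac{n|c_k-c_n|}{V_n}$$
are tight.

*Proof.* Put $g(k)=kc_k$, $g(0)=0$, and $A_n=\max_{k+l\le n}|g(k+l)-g(k)-g(l)|$. The family $(S_k-g(k))/(1+V_k)$, $k\ge0$, is tight, and
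$$g(k+l)-g(k)-g(l)=(S_k-g(k))+(S_{(k,k+l]}-g(l))-(S_{k+l}-g(k+l)).$$
Applying this to the maximizing pair, which is deterministic, shows that $A_n/V_n$ is tight.

We now use a doubling argument in the manner of Hyers (1941). The function $\bar g(k)=g(k)-kc_n$ has the same additivity defects as $g$, and $\bar g(n)=0$. Let $M'=\max_{k\le n/2}|\bar g(k)|$. From $|2\bar g(k)-\bar g(2k)|\le A_n$ we get $2M'\le M_n+A_n$. From $|\bar g(k)+\bar g(n-k)|\le A_n$ we get $M_n\le M'+A_n$. Hence $M_n\le3A_n$.

Finally, take $N=\lfloor nT\rfloor$ with $T>\max(t,1)$. Then $n|c_k-c_n|\le(1+n/k)M_N$ for large $n$. By Lemma 2(a), $M_N/V_{\lfloor ns\rfloor}$ is tight for every $s>0$. Since $R_I\overset d=Z_k(1)+k(c_k-c_n)/V_k$, both claims follow. ∎

For a sequence $b=(b_n)$, let $L_n^b(t)$, $t\ge0$, be defined like $L_n(t)$ with $b_n$ in place of $a_n$. Put $d_n(T)=n(c_n-c_{\lfloor nT\rfloor})/b_n$.

**Lemma 4.** Suppose that $\liminf\mathbb P(V_n\le Kb_n)>0$ along a subsequence, for some $K$. There are a further subsequence, a constant $\kappa\ge0$, and a Lévy process $L$ with $L_2$ nondecreasing, such that
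$$\mathbb EF\big(L_n^b(t_{n1}),\dots,L_n^b(t_{nm})\big)\to e^{-\kappa t_m}\,\mathbb EF\big(L(t_1),\dots,L(t_m)\big).\tag{B.1}$$
Here $t_{nj}\to t_j$ with $t_1<\dots<t_m$, and $F$ is any bounded continuous function that vanishes when its last real argument is large.

Each sequence $d_n(T)$ is bounded, and $L_1(t)=0$ a.s. on $\{L_2(t)=0\}$. If $\mathbb P(L_2(1)=0)>0$, then $L_1$ is compound Poisson and $d_n(T)\to0$.

*Proof.* The hypothesis gives $b_n\to\infty$. Together with Lemma 3, it shows that $M_n/b_n$ and $d_n(T)$ are bounded.

*Short blocks.* If $l=l_n=o(n)$, Condition 1 gives, for every $m$,
$$\mathbb Ee^{-V_n^2/b_n^2}\le\big(\mathbb Ee^{-V_l^2/b_n^2}\big)^m+o(1).$$
The left side is bounded away from zero, so $V_l/b_n\to0$ in probability.

Given $k=k_n=o(n)$, choose $l\to\infty$ with $k=o(l)$ and $l=o(n)$. Then $(S_k-g(k))/b_n\to0$ in probability. By Lemma 3, $M_l/b_n\to0$, and so
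$$|g(k)-kc_n|\le M_l+(k/l)M_n=o(b_n).$$
By stationarity,
$$L_n^b(t_n)-L_n^b(t_n')\to0\ \text{ in probability whenever }t_n-t_n'\to0.\tag{B.2}$$

*The limit.* For each $t$, the measures $\mu_{n,t}(dx,dy)=e^{-y}\mathbb P(L_n^b(t)\in(dx,dy))$ are tight, because the ratio $x/\sqrt y$ is tight by Lemma 3. Along a further subsequence they converge weakly for all rational $t$. By (B.2) they converge for all $t$, to limits $\mu_t$ that are continuous in $t$, with $\mu_0=\delta_0$.

Let $u\in\mathbb R$, $\lambda\ge1$, and let $\chi$ be smooth with compact support. Then
$$\exp\Big(iu\frac{S_I-s}{b_n}-\lambda\frac{V_I^2}{b_n^2}\Big)\,\chi\Big(\frac{S_I-s}{V_I}\Big)$$
is a bounded Lipschitz function of $W_I(s)$, with bounds independent of $n$. Apply Condition 1 with $s_j=|I_j|c_n$, and remove $\chi$ using the tightness of $R_{I_j}$.

It follows that the joint law of the increments of $L_n^b$, weighted by $\exp(-L^b_{2n}(t_m))$, converges to $\bigotimes_j\mu_{t_j-t_{j-1}}$. In particular $\mu_s*\mu_t=\mu_{s+t}$. The measures $e^y\mu_t$ therefore form a continuous convolution semigroup of subprobabilities. Their masses are $e^{-\kappa t}$, and after normalization they define $L$. This proves (B.1).

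*The event $\{L_2=0\}$.* With $I=(0,\lfloor nt\rfloor]$,
$$\mathbb P\big(|L^b_{1n}(t)|>\varepsilon,\ L^b_{2n}(t)<\delta\big)\le\mathbb P(|R_I|>\varepsilon/\sqrt\delta)+o(1).$$
Letting $n\to\infty$ and then $\delta\to0$ shows that $L_1(t)=0$ a.s. on $\{L_2(t)=0\}$.

If $\mathbb P(L_2(1)=0)>0$, then $L_1$ vanishes on $[0,1]$ with positive probability, so it is compound Poisson. Also $\liminf\mathbb P(V_n\le\delta b_n)\ge e^{-\kappa}\mathbb P(L_2(1)=0)$ for every $\delta>0$. Since $d_n(T)b_n/V_n$ is tight, $d_n(T)\to0$. ∎

### B.2 Decomposition into scales

For $b$ defined along a subsequence, define its *mass* by
$$\mathfrak m(b)=\lim_{K\to\infty}\liminf_n\mathbb P(|\log(V_n/b_n)|\le K).$$
Under (B.1), $\mathfrak m(b)=e^{-\kappa}\mathbb P(L_2(1)>0)$. Call $b$ and $b'$ *separated* if $|\log(b_n/b_n')|\to\infty$. The masses of pairwise separated sequences sum to at most one.

**Lemma 5.** Every subsequence has a further subsequence, which we call *decomposed*, with the following properties.

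(a) There are pairwise separated sequences $b^i$, $i\in J$, of positive mass, each satisfying (B.1) with some $(\kappa_i,L^i)$. Here $J$ is an initial segment of $\mathbb N$, possibly empty or infinite.

(b) Let $b$ be separated from every $b^i$ along some further subsequence. Then along it, $\mathbb P(|\log(V_I/b_n)|\le K)\to0$ for every $K$ and all blocks with $|I|/n\to t>0$.

*Proof.* Suppose that $b^1,\dots,b^k$ have been chosen along a subsequence, where $k\ge0$. Let $\mathfrak m_k$ be the supremum of the masses of all sequences that are defined along further subsequences and are separated from those chosen.

If $\mathfrak m_k=0$, stop. Otherwise choose $b^{k+1}$ of mass greater than $\mathfrak m_k/2$, and refine the subsequence by Lemma 4. If the procedure never stops, then $\mathfrak m_k\to0$, and we take the diagonal subsequence.

In either case, any $b$ as in (b) has mass zero along every further subsequence. If (b) failed, Lemma 2(a) would allow us to apply Lemma 4 to $b$, with a limit satisfying $\mathbb P(L_2(t)>0)>0$. Then $\mathbb P(L_2(1)>0)>0$, so $b$ would have positive mass. ∎

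Fix a decomposed subsequence, and put
$$G_n(K)=\{y:\ |y-\log b_n^i|<K\text{ for some }i\in J,\ i\le K\}.$$
Take two distinct blocks as in Condition 1, for the sample size $n$ or $\lfloor nT\rfloor$. We claim that for every $C$ and every $K_n\to\infty$,
$$\mathbb P\big(|Y_j-Y_k|\le C,\ Y_j\notin G_n(K_n)\big)\to0.\tag{B.3}$$
Choose $h_1,h_2$ as in Lemma 2(b), with $\mathbf 1_{[-C,C]}\le h_1-h_2\le\mathbf 1_{[-C-1,C+1]}$. Apply that lemma with $f(y)=1\wedge\operatorname{dist}(y,G_n(K_n-1))$. The probability in (B.3) is then at most
$$\sup_{y\notin G_n(K_n-1)}\mathbb P(|Y_k-y|\le C+1)+o(1),$$
which tends to zero by Lemma 5(b).

Let $d^i_n(T)$ denote $d_n(T)$ for the sequence $b^i$.

**Lemma 6.** Assume Theorem 1(i), and fix $T>0$. Let $d_i(T)$, $i\in J$, be limits of $d_n^i(T)$ along any common further subsequence. Put
$$Z^{i,T}(t)=\frac{L_1^i(Tt)+d_i(T)Tt}{\sqrt{L_2^i(T)}},\qquad t\in[0,1].$$
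Then
$$\mathbb P(Z\in\cdot)=\sum_{i\in J}e^{-\kappa_iT}\,\mathbb P\big(Z^{i,T}\in\cdot\,,\ L_2^i(T)>0\big)+\rho_T,\tag{B.4}$$
where $\rho_T$ is a nonnegative measure carried by the paths $x\mathbf 1_{[u,1]}$, $x\in\mathbb R$, $u\in[0,1]$.

*Proof.* Let $N=\lfloor nT\rfloor$, and take $0<t_1<\dots<t_m=1$ in the dense set. Put
$$\psi_{n,K}(y)=\sum_{i\in J,\ i\le K}1\wedge(K+1-|y-\log b_n^i|)^+ .$$
For fixed $K$ and large $n$, this function is at most $1$, and it equals $1$ on $G_n(K)$.

Let $\pi_{n,K}$ be the law of $(Z_N(t_j))_j$ weighted by $\psi_{n,K}(\log V_N)$. By (B.1), $\pi_{n,K}$ converges weakly as $n\to\infty$. As $K\to\infty$, these limits increase to the marginal $\pi$ of the sum in (B.4). Hence $\pi_{n,K_n}\to\pi$ and $\psi_{n,K_n}\le1$ if $K_n\to\infty$ slowly enough.

Define $\rho_T$ by (B.4). Its marginal is the weak limit of the laws of $(Z_N(t_j))_j$ weighted by $1-\psi_{n,K_n}(\log V_N)$. So $\rho_T\ge0$ on cylinder sets, and therefore on all Borel sets.

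With $t_0=0$, the $j$th increment of $Z_N$ equals $R_jV_{I_j}/V_N$, where $R_j$ is tight by Lemma 3. Suppose that the increments $j\ne k$ both exceed $\varepsilon$ in modulus, and that $|R_j|,|R_k|\le A$. Then $Y_j$ and $Y_k$ lie in $[\log V_N-C,\log V_N]$, where $C=\log(A/\varepsilon)$. If also $\log V_N\notin G_n(K_n)$, then $Y_j\notin G_n(K_n-C)$. By (B.3), this event has vanishing probability.

Let $A\to\infty$ and then $\varepsilon\to0$. For $\rho_T$-almost every $z$, at most one of $z(t_1)$, $z(t_2)-z(t_1),\dots$ is nonzero. Letting the $t_j$ range over a countable dense set completes the proof. ∎

The last lemma treats the case in which the sums vanish on every scale. Put $h(y)=0\vee(y\wedge1)$ and $H_n(y)=\mathbb Eh(y-\log V_n)$.

**Lemma 7.** Suppose that $Z_n(1)\xrightarrow d\xi$ along the full sequence. Take a decomposed subsequence with $L_1^i\equiv0$ and $d_n^i(T)\to0$ for all $i\in J$ and $T>0$. Fix $m\ge2$, and put $\Delta_j=Z_{mn}(j/m)-Z_{mn}((j-1)/m)$.

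Along the subsequence, $|\Delta_j|\wedge|\Delta_k|\to0$ in probability for $j\ne k$. For every Lipschitz $\varphi\ge0$ with compact support in $\mathbb R\setminus\{0\}$,
$$\lim\mathbb E\varphi(\Delta_j)=\lim\mathbb E\big[\varphi(Z_n(1))H_n(\log V_n)^{m-1}\big]=\frac{\mathbb E\varphi(\xi)}m.\tag{B.5}$$

*Proof.* Let $I_j=((j-1)n,jn]$ and $R_j=R_{I_j}$. Put $x_n=n|c_n-c_{mn}|$. The ratio $x_n/V_n$ is tight, and $x_n/b_n^i\to0$ for every $i$. Lemma 5(b) therefore gives $x_n/V_n\to0$ in probability. Hence
$$\Delta_j=R_jV_{I_j}/V_{mn}+o_P(1).$$

Since $L_1^i\equiv0$, (B.1) gives, for all $i$, $K$ and $\varepsilon>0$,
$$\mathbb P\big(|R_j|>\varepsilon,\ |Y_j-\log b_n^i|\le K\big)\to0.\tag{B.6}$$
So $\mathbb P(|R_j|>\varepsilon,\ Y_j\in G_n(K_n))\to0$ if $K_n\to\infty$ slowly. Combining this with (B.3),
$$\mathbb P(|R_j|>\varepsilon,\ |Y_j-Y_k|\le C)\to0\qquad\text{for all }C\text{ and }k\ne j.$$

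Thus, unless $R_j$ is small, $V_{I_j}$ either dominates all the other blocks or is negligible compared with one of them. As the $R_j$ are tight, this proves the first claim. It also gives
$$\varphi(\Delta_j)=\varphi(R_j)\prod_{k\ne j}h(Y_j-Y_k)+o_P(1).$$
By Lemma 2(b) and stationarity, the first two expectations in (B.5) differ by $o(1)$, for every $j$. Finally, the first claim gives $\sum_j\varphi(\Delta_j)=\varphi(Z_{mn}(1))+o_P(1)$, which identifies the common limit. ∎

### B.3 Proof of Theorem 1

Assume (i) in Steps 1–3. Call a decomposed subsequence *regular* if some $b^i$ has mass one, that is, if $\kappa_i=0$ and $L_2^i(1)>0$ a.s.

**Step 1: a dichotomy.** Take a decomposed subsequence that is not regular. Let $J_0$ be the set of $i$ with $L_2^i(1)>0$ a.s. Then $\kappa_i>0$ for $i\in J_0$, and $\sum_{i\in J_0}e^{-\kappa_i}\le1$.

For $i\notin J_0$, Lemma 4 shows that $Z^{i,T}$ is a step function with finitely many jumps. So (B.4) gives
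$$\mathbb P(Z\text{ is not a step function})\le\sum_{i\in J_0}e^{-\kappa_iT}.$$
Letting $T\to\infty$ shows that $Z$ is a.s. a step function.

By (B.4) again, for $i\in J_0$ and every $T$, the Lévy process $L_1^i(t)+d_i(T)t$ is compound Poisson. Since $d_i(1)=0$, $L_1^i$ is itself compound Poisson, and so $d_i(T)=0$. As $d_i(T)$ can be any limit point, $d_n^i(T)\to0$. These conclusions now hold for all $i\in J$.

Let $v_i$ be the jump rate of $L_1^i$, and let $p$ be the probability that $Z$ has exactly two jumps. The process $L_1^i$ has no jumps on $[0,T]$ when $L_2^i(T)=0$. Hence (B.4) gives
$$p=\frac{T^2}2\sum_{i\in J}v_i^2e^{-(\kappa_i+v_i)T}\qquad\text{for all }T>0.$$
So the atomic measure $\sum_iv_i^2\delta_{\kappa_i+v_i}$ has the same Laplace transform as the measure $2pu\,du$ on $(0,\infty)$. Both must vanish. Thus $L_1^i\equiv0$ for all $i$, and $Z$ is a.s. of the form $x\mathbf 1_{[u,1]}$.

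On a regular subsequence, (B.4) has a single term, and reads
$$Z\overset d=\frac{L_1(T\,\cdot)+d(T)T\,\cdot}{\sqrt{L_2(T)}}\qquad\text{for all }T>0,\qquad d(1)=0.\tag{B.7}$$
Since $Z$ is nonzero, so is $L_1$. Then $Z(1/2)$ and $Z(1)-Z(1/2)$ are both nonzero with positive probability, which is impossible for $x\mathbf 1_{[u,1]}$. Consequently, either all decomposed subsequences are regular, or none is.

**Step 2: the regular case gives (S).** For large $n$, define $a_n$ by $\mathbb Ee^{-V_n^2/a_n^2}=e^{-1}$. On a regular subsequence, the ratio of $a_n$ to the sequence of mass one converges in $(0,\infty)$. We may therefore take that sequence to be $a_n$, and then
$$\mathbb Ee^{-L_2(1)}=e^{-1}.\tag{B.8}$$
We show that (B.7) makes $L$ a stable pair, whose law is determined by that of $Z$ up to a dilation. Then (B.8) fixes the dilation. All subsequential limits of $L_n(1)$ coincide, and (S) follows.

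*Suppose first that $Z$ is not a.s. linear.* Then $L_1$ is not deterministic, and its quadratic variation $Q$ is a nonzero subordinator. Sums of squared increments over dyadic partitions converge in probability to the quadratic variation. So $Z$ has a quadratic variation $[Z]$ at dyadic times, and (B.7) holds jointly with $[Z]\overset d=Q(T\,\cdot)/L_2(T)$.

The probability $\mathbb P(Q(T)=0)=\mathbb P(Q(1)=0)^T$ does not depend on $T$, so it is zero. The Laplace exponent $\Phi$ of $Q$ is therefore an increasing bijection of $(0,\infty)$. Put
$$q=\frac{[Z](1/2)}{[Z](1)},\qquad\beta=4\,\mathbb E[q(1-q)]\in(0,1].$$
We compute $\beta$ as in work on Breiman's (1965) problem; see Fuchs, Joffe and Teugels (2002) and Kevei and Mason (2012). Using $x^{-2}=\int_0^\infty\lambda e^{-\lambda x}d\lambda$ and the independence of increments,
$$\beta=T^2\int_0^\infty\lambda\Phi'(\lambda)^2e^{-T\Phi(\lambda)}\,d\lambda\qquad\text{for all }T>0.$$
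Substitute $u=\Phi(\lambda)$, and compare with $\beta T^{-2}=\int_0^\infty\beta ue^{-Tu}du$. Uniqueness of Laplace transforms gives $\lambda\Phi'(\lambda)=\beta\Phi(\lambda)$, so $\Phi(\lambda)=\Phi(1)\lambda^\beta$. Set $\alpha=2\beta$. Then $Q(t)\overset d=t^{2/\alpha}Q(1)$ and $\mathbb E|\log Q(1)|<\infty$.

Next we recover the denominator from the path. That the scale of a stable subordinator can be read from its normalized path is a familiar fact; compare Pitman and Yor (1997). Define, as a limit in probability,
$$\Gamma=\lim_{k\to\infty}2^{2k/\alpha}\prod_{j=1}^{2^k}\Big([Z](j2^{-k})-[Z]((j-1)2^{-k})\Big)^{2^{-k}}.$$
For the right side of (B.7), the law of large numbers shows that this limit exists and equals $\gamma T^{2/\alpha}/L_2(T)$, where $\gamma=\exp\mathbb E\log Q(1)$. Hence, for all $T>0$,
$$\Big(\frac{Z(1)}{\sqrt\Gamma},\frac1\Gamma\Big)\overset d=\Big(\frac{L_1(T)+d(T)T}{\gamma^{1/2}T^{1/\alpha}},\frac{L_2(T)}{\gamma T^{2/\alpha}}\Big).$$
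The law of the left side depends only on that of $Z$. Comparing a general $T$ with $T=1$ shows that $L$ is an $\alpha$-stable pair. The case $T=1$ determines the law of $L(1)$ up to a dilation.

*Suppose now that $Z$ is a.s. linear.* Then $L_1(t)=\mu t$ with $\mu\ne0$. By (B.7), every $L_2(T)$ is equal in law to a positive multiple of $Z(1)^{-2}$. So $L_2$ is a strictly stable subordinator or a pure drift, and $L$ is a stable pair. Moreover $L(1)\overset d=(\mu,\mu^2Z(1)^{-2})$, and $\mu$ has the sign of $Z(1)$. Again the law is determined up to a dilation.

**Step 3: the other case gives (O).** By Step 1, $\xi=Z(1)$ is nonzero, and Lemma 7 applies to every decomposed subsequence. Choose $\varphi$ with $\mathbb E\varphi(\xi)>0$, and define measures on $[0,1]$ by
$$\sigma_n=\mathbb E\big[\varphi(Z_n(1));\ H_n(\log V_n)\in\cdot\,\big].$$
By (B.5) and the method of moments, $\sigma_n$ converges weakly to $\mathbb E\varphi(\xi)$ times Lebesgue measure.

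Suppose that $J\ne\emptyset$, and put $u_n^\pm=H_n(\log b_n^1\pm K)$. Then
$$u_n^+-u_n^-\ge\mathbb P(|\log(V_n/b_n^1)|\le K-1),$$
which is bounded away from zero if $K$ is large. So $\liminf\sigma_n((u_n^-,u_n^+))>0$.

But $H_n(\log V_n)\in(u_n^-,u_n^+)$ implies $|\log(V_n/b_n^1)|<K$. By (B.6), $\sigma_n((u_n^-,u_n^+))\to0$, a contradiction. Hence $J=\emptyset$ on every decomposed subsequence, and Lemma 5(b) gives (O).

**Step 4: (S) implies (i).** Under (S), $Z_n(1)$ is tight. Lemma 4 applies with $b_n=a_n$, and gives $\kappa=0$ and $L(1)\overset d=(\xi,\zeta)$. This determines the law of $L$, so (B.1) holds along the full sequence. We obtain (i), at all times, with the limit (3.1).

By Step 2, $L$ is an $\alpha$-stable pair. Now $V^2_{\lfloor nt\rfloor}/a_n^2\xrightarrow dt^{2/\alpha}\zeta$, while $V^2_{\lfloor nt\rfloor}/a^2_{\lfloor nt\rfloor}\xrightarrow d\zeta$. Hence $a_{\lfloor nt\rfloor}/a_n\to t^{1/\alpha}$.

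**Step 5: (O) implies (i).** Every sequence $b$ has mass zero, so the full sequence is decomposed with $J=\emptyset$. The vector $(\Delta_j)_{j\le m}$ of Lemma 7 is tight. Each of its limit points has at most one nonzero coordinate, and each coordinate has law $\mathbb P(\xi\in\cdot)/m$ away from zero. Thus
$$(Z_{mn}(j/m))_{j\le m}\xrightarrow d(\xi\mathbf 1\{U\le j/m\})_{j\le m}.$$

Tightness of $M_N/V_N$ and (O) give $M_N/V_N\to0$ in probability. Let $mn\le N<m(n+1)$. The numerators of $Z_N(j/m)$ and $Z_{mn}(j/m)$ differ by at most $O_P(1)+(m+1)M_N$, since $|c_N|\le|c_1|+M_N$. Also $V_N/V_{mn}\to1$ in probability. So the same convergence holds along all $N$.

Finally, let $(j-1)/m<t<j/m$. By (B.3) and Lemma 3, with probability tending to one at most one of the increments of $Z_N$ over $((j-1)/m,t]$ and $(t,j/m]$ exceeds $\varepsilon$ in modulus. Hence
$$\limsup_N\mathbb P(|Z_N(t)-Z_N(j/m)|>2\varepsilon)\le1/m.$$
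Letting $m\to\infty$ gives (i), at all times, with the limit (3.2). ∎

### B.4 Proof of Theorem 2

Let $L$ be a Lévy process with Lévy measure $\nu$, and let $f$ be bounded, Lipschitz and zero near the origin. If $s_t\to0$, then
$$t^{-1}\mathbb Ef(L(t)+(s_t,0))\to\nu(f)\qquad\text{as }t\downarrow0.\tag{B.9}$$
For $s_t=0$ this is Corollary 8.9 of Sato (1999). The shift changes the expectation by at most $C|s_t|\,\mathbb P(\|L(t)\|>\eta)=o(t)$, for some $\eta>0$.

Under (S), $\theta_{1/r}L_n(1)\xrightarrow dL(t)-(e_t,0)$ with $t=r^{-\alpha}$, and $e_t\to0$ as $t\downarrow0$. So (B.9) gives Condition 2.

Conversely, assume Condition 2. Rescaling $r$ shows that $\nu(\theta_rA)=r^{-\alpha}\nu(A)$. The condition also shows that $L_n(1)$ is tight, and that $\liminf_n\mathbb P(V_n>ra_n)\ge cr^{-\alpha}$ for large $r$, with $c>0$. For $\varepsilon>0$ and large $m$, Condition 1 and the regular variation of $a_n$ then give
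$$\limsup_n\mathbb P(V_n\le\varepsilon a_n)\le\limsup_n\mathbb P(V_{\lfloor n/m\rfloor}\le e\varepsilon a_n)^m\le\exp(-c(3\varepsilon)^{-\alpha}).$$
Hence $Z_n(1)$ is tight, and Lemma 4 applies with $b_n=a_n$ and $\kappa=0$.

Let $L'$ be a subsequential limit. For each $t>0$ and each limit point $d(t)$ of $d_n(t)$, the law of
$$\Lambda_t=\theta_{t^{-1/\alpha}}\big(L'(t)+(td(t),0)\big)$$
is a limit point of the laws of $L_{\lfloor nt\rfloor}(1)$. The family $(\Lambda_t)_{t>0}$ is therefore tight, and in particular $td(t)\to0$ as $t\downarrow0$. Condition 2 with $r=t^{-1/\alpha}$, together with (B.9), shows that $L'$ has Lévy measure $\nu$. Thus
$$L'(t)=L^0(t)+(\sigma B(t)+\mu t,\rho t),$$
where $L^0$ is a fixed $\alpha$-stable pair independent of $B$, with $e_t\equiv0$ if $\alpha\ne1$. Tightness of $\Lambda_t$ as $t\downarrow0$ forces $\sigma=\rho=0$.

All limit points of $L_n(1)$ are thus translates of $L^0(1)$ in the first coordinate. Choose $c_n'$ such that $\mathbb E\arctan((S_n-nc_n')/a_n)=1$. By tightness, $c_n'-c_n=O(a_n/n)$. This equation singles out one translate, and its first coordinate is nonzero. So (S) holds for $c_n'$.

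If $c_n\equiv0$ and $\alpha\ne1$, then $d\equiv0$. Tightness of $(\Lambda_t)$ makes $\mu t^{1-1/\alpha}$ bounded on $(0,\infty)$, so $\mu=0$. Hence $L_n(1)\xrightarrow dL^0(1)$, and $L_1^0(1)$ is nonzero if $\nu$ charges $\{x\ne0\}$. ∎

### B.5 Proof of Theorem 3

Convergence in $M_1$ to a nonzero limit implies (S) or (O), by Theorem 1. So does each of (a) and (b). We may therefore assume (S) or (O). The finite-dimensional distributions then converge, and only (2.1) is at issue.

*Under (S).* The factor $V_n/a_n$ is tight in $(0,\infty)$, so (2.1) holds for $Z_n$ if and only if it holds for $L_{1n}$. It always holds for the monotone process $L_{2n}$. Tightness of both coordinates, together with finite-dimensional convergence, gives convergence in the product topology. Hence $M_1$ convergence of $Z_n$ is equivalent to (a).

For large $n$, any three indices in $[0,n]$ with spread at most $n\delta/3+1$ lie in one of at most $4/\delta$ fixed windows of length $\lfloor n\delta\rfloor$. Put $p_n=\mathbb P(\omega_n(\lfloor n\delta\rfloor)>\varepsilon a_n)$. By stationarity,
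$$\mathbb P(w(L_{1n},\delta/3)>\varepsilon)\le4p_n/\delta,$$
so Condition 3 implies (2.1).

Conversely, $[0,n]$ contains $m=\lfloor1/(2\delta)\rfloor$ such windows separated by gaps of length $\lfloor n\delta\rfloor$. Under strong mixing,
$$\mathbb P(w(L_{1n},\delta)\le\varepsilon)\le(1-p_n)^m+o(1)\le e^{-mp_n}+o(1).$$
So (2.1) implies Condition 3.

*Under (O).* We have $w(Z_n,1)=\omega_n(n)/V_n$, so (b) implies (2.1). Conversely, if $z$ is monotone, then so is the spatial part of each of its parametric representations. This gives $w(x,1)\le2d_{M_1}(x,z)$ for every $x$. Since the limit (3.2) is monotone, $M_1$ convergence implies $w(Z_n,1)\to0$ in probability. ∎

### B.6 Proof of Theorem 4

For $\alpha=2$, the limit has the form $\sigma B(t)+\mu t$. If $\sigma>0$, take a Gaussian AR(1) sequence with variance $1$ and long-run variance $\sigma^2$. If $\sigma=0$, take $(\epsilon_k-\epsilon_{k-1})/\sqrt2$ with $\epsilon_k$ i.i.d. standard normal. In both cases put $c_n=-\mu/\sqrt n$.

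For the other cases we concatenate i.i.d. finite words of real numbers. The word length will be aperiodic, with mean $\ell$ and finite variance. The stationary version of the concatenation is a function of the Markov chain recording the current word and position. This chain is aperiodic and positive Harris recurrent, so the sequence is $\beta$-mixing (see Bradley, 2005, Section 3).

The incomplete words at the two ends of $X_1,\dots,X_n$ contribute $O_P(1)$. The number of complete words up to time $k$ is $k/\ell+O_P(\sqrt n)$, uniformly in $k\le n$. The longest word has length $o_P(n)$. Put $N=n/\ell$.

Given i.i.d. triples $(\xi_i,\zeta_i,k_i)$, let word $i$ have the entries
$$\frac{\xi_i}{2k_i}+(-1)^j\sqrt{\frac{\zeta_i}{2k_i}},\qquad j=1,\dots,2k_i,$$
followed, independently with probability $1/2$, by a zero. Its sum is $\xi_i$, and its sum of squares is $\zeta_i+\xi_i^2/(2k_i)$. Its partial sums stay within $\sqrt{\zeta_i/k_i}$ of a monotone path from $0$ to $\xi_i$.

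*Stable pairs with $\alpha<2$.* Take
$$(\xi_i,\zeta_i)=L(i)-L(i-1),\quad k_i=\lceil\log(2+|\xi_i|+\zeta_i)\rceil,\quad a_n=N^{1/\alpha},\quad c_n=e_N/n .$$
The process $\theta_{1/a_n}(L(Nt)-(te_N,0))$ has the law of $L$. Since $e_N=O(N\log N+N^{1/\alpha})$, we have $\sqrt n\,c_n=o(a_n)$. By a random change of time, the version of $L_n$ that sums $(\xi_i,\zeta_i)$ over completed words converges to $L$ in $J_1$.

For every $M$,
$$\sum_{i\le n}\frac{\xi_i^2+\zeta_i}{k_i}\le C_Mn+\frac1M\sum_{i\le n}(\xi_i^2+\zeta_i).$$
The last sum is $O_P(a_n^2)$, and $n=o(a_n^2)$. So the left side is $o_P(a_n^2)$, and both the extra squares and the deviations from monotone paths are negligible. Replacing jumps by monotone paths on disjoint time intervals of length $o_P(1)$ has a negligible effect in the $M_1$ metric. Hence $L_n\xrightarrow dL$ in the weak $M_1$ topology, and $Z_n$ converges to (3.1).

*Single jumps.* Let $\eta_i$ be i.i.d. copies of $\xi$, and let $U_i$ be i.i.d. uniform on $(0,1)$, independent of them. Choose increasing $\gamma_n\ge1$ with $\mathbb P(1+\max_{i\le n}|\eta_i|>\gamma_n)\to0$. Choose an increasing function $\Psi\ge1$ with $\Psi(x+1)\ge n^2\gamma_n\Psi(x)$ whenever $x\ge\sqrt n$. Put
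$$P_i=\Psi(1/U_i),\quad(\xi_i,\zeta_i)=(\eta_iP_i,P_i^2),\quad k_i=\lceil\log(2/U_i)\rceil,\quad c_n=0.$$

Consider the first $\lceil N+n^{2/3}\rceil$ words. With probability tending to one, the two largest values of $1/U_i$ exceed $\sqrt n$ and differ by more than $1$. Let $i^*$ be the index of the largest. Then, with probability tending to one,
$$\sum_{i\ne i^*}(|\xi_i|+P_i)\le P_{i^*}/n .$$
The index $i^*$ is uniform and independent of $\eta_{i^*}\overset d=\xi$. Also $k_{i^*}\to\infty$ and $P_{i^*}\to\infty$ in probability. Hence $V_n/P_{i^*}\to1$ in probability.

Up to a uniformly negligible error, $Z_n$ moves monotonically from $0$ to $\eta_{i^*}$ during word $i^*$, and is constant elsewhere. This word occupies a time interval of length $o_P(1)$ at an asymptotically uniform location. So $Z_n$ converges in $M_1$ to (3.2). ∎
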